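\documentclass[a4paper,10pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb,dsfont}
\usepackage{enumerate}
\usepackage[margin=30mm]{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lot}{\mathbb{H}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\dist}{dist}

\title{Optimal Sampling Designs for $\alpha$-Mixing Random Fields\\ via Median-of-Means}
\author{Claude}
\date{Autonomous unpublished manuscript}

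\begin{document}

\maketitle

\begin{abstract}
The mean of a spatially dependent random field is to be estimated, within a prescribed tolerance, from measurements taken in a bounded lot. We ask how small an error probability can be guaranteed in that lot by any design and any estimator. We answer this for every finite separated set of sites in $\R^d$ and for a class of mixing rates that includes polynomial, exponential and Gaussian decay. Up to constants that do not depend on the lot or on the tolerance, the minimax error exponent equals a geometric quantity: the largest number of groups of sites that can be placed so that any $m$ of them split into two parts whose mixing bound is exponentially small in $m$. The median-of-means estimator on such a design attains this exponent, even if one eighth of the groups are corrupted. The converse rests on a random set defined by a signed Poisson intensity, whose positivity is proved by an induction of local lemma type. For an $L\times W\times V$ stockpile with $L\ge W\ge V$, exponential mixing and groups of size $B$, the exponent is of order $\min\{LWV/B,\ L/\log(2L/W)\}$.
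\end{abstract}

\section{Introduction}\label{sec:intro}

The median-of-means (MoM) estimator, which goes back to Nemirovsky and Yudin~\cite{NY}, divides the observations into groups and returns the median of the group averages. Suppose that the observations are independent and that a group of size $B$ estimates the mean within the required tolerance with probability $3/4$. Then $n$ observations yield an error probability of $e^{-cn/B}$. Devroye, Lerasle, Lugosi and Oliveira~\cite{DLLO} showed that, under a moment condition of order $r\in(1,2]$, no estimator improves on the order of this exponent. For independent data, the best attainable confidence is thus found by counting groups.

Lovas and Tukora~\cite{LT} recently analyzed the MoM estimator for $\alpha$-mixing data and applied it to the sampling of bulk materials. In their design, $K$ groups of measurements are placed in the lot at mutual distances at least $D$. Their error bound \cite[Corollary~6.2]{LT} is the sum of a term exponentially small in $K$ and a multiple of the mixing coefficient at distance $D$. As they observe \cite[Remark~6.4]{LT}, a bounded lot does not allow $K$ and $D$ to be large together. This suggests a question about the lot itself:
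\begin{quote}
What is the smallest error probability that can be guaranteed in a given lot, over all designs and all estimators, and where should the samples be taken?
\end{quote}

Earlier exponential inequalities under strong mixing concern the sample mean on particular index sets. Merlev\`ede, Peligrad and Rio~\cite{MPR} used a Cantor-type decomposition of an interval to obtain the large deviation speed $n/\log n$ for bounded, geometrically mixing sequences. Lattice rectangles were treated by Valenzuela-Dom\'inguez, Krebs and Franke~\cite{VKF} and by Krebs~\cite{KrebsNote}, and exponentially growing graphs by Krebs~\cite{KrebsGraph}. These are upper bounds. Minimax lower bounds for spatial data have been derived from fields made of independent blocks, for instance by Young~\cite{Young} for a square grid and a fixed range of dependence. We know of no earlier result that determines the minimax error exponent for a general set of sites.

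\smallskip
We use the dependence coefficient of Rosenblatt~\cite{Rosenblatt},
\[
\alpha(\mathcal G,\mathcal G')=\sup_{G\in\mathcal G,\,G'\in\mathcal G'}|\P(G\cap G')-\P(G)\P(G')|.
\]
For a random field $X=(X_x)_{x\in\Lot}$ we put, as in~\cite{LT},
\[
\alpha^X_N(D)=\sup\bigl\{\alpha\bigl(\sigma(X_x:x\in A),\sigma(X_x:x\in A')\bigr):\ |A|+|A'|\le N,\ \dist(A,A')\ge D\bigr\}.
\]
Our assumption is $\alpha^X_N(D)\le Ne^{-\varphi(D)}$ for a given function $\varphi$. A factor that grows with the size of the sets is customary for random fields; see Doukhan~\cite{Doukhan}.

\smallskip
We show that the answer to the question is again found by counting groups, provided that the uniform separation is replaced by a hierarchical one. We call a family of groups of size $B$ \emph{scattered} if any $m\ge2$ of them can be split into two parts at a distance $D$ with $\varphi(D)\ge5m+\log B$. Two groups may therefore be fairly close, while large subfamilies must contain wide gaps. Let $\kappa_B(\Lot)$ be the largest size of a scattered family in the lot $\Lot$. We prove the following.
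\begin{itemize}
\item On a scattered family of $K$ groups, the MoM estimator has error probability at most $e^{-K/30}$, with no additive mixing term, even if $K/8$ groups are corrupted (Theorem~\ref{thm:upper}).

\item No estimator guarantees an error probability below $e^{-C(\kappa_B(\Lot)+1)}$, even if it observes the whole lot (Theorem~\ref{thm:main}). This is the main result. No regularity of $\Lot\subset\R^d$ is assumed, and $C$ depends neither on $\Lot$ nor on the tolerance.

\item We compute the order of $\kappa_B$ for boxes under exponential mixing (Section~\ref{sec:bulk}). In a cube of side $L$ and at a fixed tolerance the optimal exponent is of order $L$, whereas the bounds of~\cite{LT} and~\cite{VKF} give at most $L^{3/4}$. We also show that the exponent is not determined by the volume growth of the lot.
\end{itemize}

\paragraph{Origin of the methods.}
The upper bound factorizes a Laplace transform across a hierarchy of gaps, which is the idea of~\cite{MPR}. The lower bound compares a field of rare spikes with the zero field, in the spirit of~\cite{DLLO}. The difficulty is to make the absence of spikes in the whole lot as likely as the mixing condition permits, simultaneously for all pairs of sets and at all scales. The construction in Section~\ref{sec:field} uses three known devices: the parity perturbation behind the classical examples of pairwise independent variables, the shifted grids of Hochbaum and Maass~\cite{HM}, and the induction of the Lov\'asz local lemma~\cite{EL}. The closest precedent we know is Shearer's extremal measure for the local lemma~\cite{Shearer,SS}, which is also defined by an alternating formula and then shown to be positive.

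\section{Main results}\label{sec:main}

Distances in $\R^d$ are taken in the maximum norm. A \emph{lot} is a finite nonempty set $\Lot\subset\R^d$ whose points, called \emph{sites}, are at least $1$ apart. One may think of the unit of length as the size of a single increment of material. A \emph{profile} is a nondecreasing function $\varphi:(0,\infty)\to(0,\infty)$ such that, for some $a\ge1$,
\begin{equation}\label{eq:P}
\varphi(2D)\le a\,\varphi(D)\quad\text{and}\quad e^{-\varphi(D)}\le a\,D^{-d-1},\qquad D>0. \tag{P}
\end{equation}
Examples are $\varphi(D)=cD^\gamma$ for any $c,\gamma>0$, and $\varphi(D)=c\log(1+D)$ for $c\ge d+1$. A ball of radius $R\ge1$ contains at most $(3R)^d$ sites, so summation over dyadic shells gives
\begin{equation}\label{eq:summable}
\sum_{y\in\Lot\setminus\{x\}}e^{-\varphi(|x-y|)}\le a_0:=2\cdot6^d a,\qquad x\in\Lot.
\end{equation}

Fix $r\in(1,2]$ and $\sigma>0$. Let $\mathfrak F$ be the class of fields $(X_x)_{x\in\Lot}$ of identically distributed integrable variables, with mean denoted by $\mu$, such that
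\begin{align}
\alpha^X_N(D)&\le Ne^{-\varphi(D)}&&\text{for all }N\ge2,\ D>0, \tag{M}\label{eq:M}\\
\E\Bigl|\sum_{x\in A}(X_x-\mu)\Bigr|^r&\le\sigma^r|A|&&\text{for all }A\subseteq\Lot. \tag{V}\label{eq:V}
\end{align}
For $r=2$, condition~\eqref{eq:V} holds if $\sum_y|\cov(X_x,X_y)|\le\sigma^2$ for every $x$. For a tolerance $\delta>0$, the \emph{minimax error probability} is
\[
p^*(\Lot,\delta)=\inf_{\hat\mu}\ \sup_{X\in\mathfrak F}\ \P(|\hat\mu-\mu|\ge\delta).
\]
The infimum runs over all, possibly randomized, functions of the entire field. In particular it covers all random and sequential designs.

A \emph{group} is a set of $B$ sites. A family of disjoint groups $G_1,\dots,G_K$ is \emph{scattered} if every $I\subseteq\{1,\dots,K\}$ with $|I|\ge2$ has a partition into nonempty sets $I',I''$ such that
\begin{equation}\label{eq:scattered}
\varphi\Bigl(\dist\Bigl(\bigcup_{l\in I'}G_l,\ \bigcup_{l\in I''}G_l\Bigr)\Bigr)\ge5|I|+\log B .
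\end{equation}
We write $\kappa_B(\Lot)$ for the largest such $K$; it is $0$ if $|\Lot|<B$. The group size that corresponds to the tolerance $\delta$ is
\begin{equation}\label{eq:B}
B=\bigl\lceil(4\sigma^r/\delta^r)^{1/(r-1)}\bigr\rceil .
\end{equation}

The following lemma shows that scattered groups obey a Hoeffding-type bound.

\begin{lemma}\label{lem:laplace}
Let $X$ satisfy~\eqref{eq:M} and let $G_1,\dots,G_K$ be scattered. If $Z_l$ is a $\{0,1\}$-valued measurable function of $(X_x)_{x\in G_l}$ with $\E Z_l\le1/4$, then
\[
\P\Bigl(\sum_{l=1}^KZ_l\ge\frac{3K}8\Bigr)\le e^{-K/30}.
\]
\end{lemma}
\begin{proof}
Put $\Psi(I)=\E\exp(\frac12\sum_{l\in I}Z_l)\ge1$. Let $|I|=m\ge2$ and split $I$ as in~\eqref{eq:scattered}. By~\eqref{eq:M}, the $\alpha$-coefficient between the two parts is at most $me^{-5m}$. The covariance inequality $|\cov(U,U')|\le4\alpha(\sigma(U),\sigma(U'))\|U\|_\infty\|U'\|_\infty$ \cite[Theorem~A.5]{HH} gives
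\[
\Psi(I)\le\Psi(I')\Psi(I'')+4me^{-9m/2}\le(1+10^{-3})\,\Psi(I')\Psi(I'').
\]
After $K-1$ splits only singletons remain, and $\Psi(\{l\})\le1+(e^{1/2}-1)/4\le e^{0.151}$. By Markov's inequality, the probability is at most $\exp((0.152-\frac3{16})K)\le e^{-K/30}$.
\end{proof}

\begin{theorem}[Median-of-means on a scattered design]\label{thm:upper}
Let $X\in\mathfrak F$, let $B$ be given by~\eqref{eq:B}, and let $G_1,\dots,G_K$ be scattered. Suppose that the measurements in at most $K/8$ groups are replaced by arbitrary values, and let $\hat\mu$ be any median of the $K$ group averages. Then the event $\{|\hat\mu-\mu|\ge\delta\}$ has outer probability at most $e^{-K/30}$.
\end{theorem}
\begin{proof}
Let $Z_l$ indicate that the average of the uncorrupted field over $G_l$ differs from $\mu$ by at least $\delta$. By~\eqref{eq:V}, $\E Z_l\le\sigma^r\delta^{-r}B^{1-r}\le1/4$. If $|\hat\mu-\mu|\ge\delta$, then at least $K/2$ of the observed averages differ from $\mu$ by at least $\delta$, and hence $\sum_lZ_l\ge3K/8$. Apply Lemma~\ref{lem:laplace}.
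\end{proof}

The main theorem states that this procedure is optimal in every lot.

\begin{theorem}[The minimax error exponent of a lot]\label{thm:main}
There is a constant $C$, depending only on $d$, $a$ and $r$, such that for every lot $\Lot\subset\R^d$, every profile satisfying~\eqref{eq:P} and every $0<\delta\le\sigma/8$,
\[
\exp\bigl(-C(\kappa_B(\Lot)+1)\bigr)\le p^*(\Lot,\delta)\le\exp\bigl(-\kappa_B(\Lot)/30\bigr),
\]
where $B$ is given by~\eqref{eq:B}.
\end{theorem}

The second inequality follows from Theorem~\ref{thm:upper}. The first is proved in two stages. In Section~\ref{sec:sparse} we compare $\kappa_B$ with a set function $\lambda_B$ that counts individual sites. In Section~\ref{sec:field} we construct a field in $\mathfrak F$ that has mean $2\delta$ and vanishes on the whole lot with probability at least $e^{-C\lambda_B(\Lot)}$.

\section{Sparse sets: reduction to one dimension}\label{sec:sparse}

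Fix an integer $B\ge1$. We call $S\subseteq\Lot$ \emph{$B$-sparse} if every $T\subseteq S$ with $|T|>2B$ has a partition into nonempty sets $T',T''$ with $\varphi(\dist(T',T''))\ge|T|/B$. Subsets of $B$-sparse sets are $B$-sparse. For $E\subseteq\Lot$ put
\[
\lambda(E)=\lambda_B(E)=\frac1B\max\{|S|:\ S\subseteq E\text{ is $B$-sparse}\}.
\]
This set function is monotone, and $\lambda(E)\le|E|/B$.

\begin{lemma}\label{lem:lambda}
Let $E\subseteq\Lot$.
\begin{enumerate}[(i)]
\item If $\lambda(E)\le1$, then $\lambda(E)=|E|/B$.
\item If $E_1,\dots,E_k\subseteq E$ are pairwise at distance at least $D>0$ and $\varphi(D)\ge\lambda(E)+1$, then $\sum_i\lambda(E_i)\le\lambda(E)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Every set of at most $2B$ sites is $B$-sparse, so $\lambda(E)\ge\min\{|E|/B,2\}$.

(ii) Otherwise we can choose $B$-sparse sets $S_i\subseteq E_i$ whose union $S$ has exactly $B\lambda(E)+1$ sites. Let $T\subseteq S$ and $|T|>2B$. If $T$ lies in one $S_i$, it has the required partition. If not, separate a nonempty $T\cap S_i$ from the rest of $T$. The distance is at least $D$, and $\varphi(D)\ge\lambda(E)+1\ge|T|/B$. Thus $S$ is $B$-sparse, which contradicts the definition of $\lambda(E)$.
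\end{proof}

To turn a sparse set into a design, we list its sites in a suitable order and form the groups along the list.

\begin{proposition}\label{prop:groups}
There is $C_1=C_1(d,a)$ such that $\lambda_B(\Lot)\le C_1(\kappa_B(\Lot)+1)$ for all $B\ge1$.
\end{proposition}
\begin{proof}
\emph{Step 1 (a minimal gap).} Take a $B$-sparse set of size $B\lambda(\Lot)$, and let $g=\lfloor B^{1/d}\rfloor$, so that $g\ge B^{1/d}/2$. Each cube $g(z+[0,1)^d)$, $z\in\Z^d$, contains at most $g^d\le B$ sites. Keeping only the cubes in the most populated class of $z$ modulo $2$, we obtain a $B$-sparse set $S$ with $n:=|S|\ge2^{-d}B\lambda(\Lot)$. Distinct retained cubes are at least $g$ apart. Hence, if $T\subseteq S$ and $|T|>2B$, a partition $T=T'\cup T''$ that maximizes the distance between its parts satisfies
\begin{equation}\label{eq:widest}
\varphi(\dist(T',T''))\ge\max\{|T|/B,\ \varphi(g)\}.
\end{equation}

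\emph{Step 2 (serialization).} Starting from $S$, split every set of more than $2B$ sites as in~\eqref{eq:widest}. This produces a binary tree of sets. List $S$ as $x_1,\dots,x_n$ so that every node of the tree is an interval of the list. Define the \emph{strength} of the cut between $x_p$ and $x_{p+1}$ as
\[
\varphi\bigl(\dist(\{x_1,\dots,x_p\},\{x_{p+1},\dots,x_n\})\bigr).
\]
We claim that every interval $I$ of more than $2B$ sites contains a cut of strength at least $\max\{|I|/B,\varphi(g)\}$. Let $T$ be the smallest node containing $I$. It has two children, and the cut between them lies inside $I$. If $x$ is before this cut and $y$ is after it, then the smallest node containing both is $T$ or an ancestor of $T$. The split of that node separates $x$ from $y$, so the claim follows from~\eqref{eq:widest}.

\emph{Step 3 (grouping).} Let $k=\lceil2(d+1)(5+\log(2^da))\rceil$. Divide the list into consecutive blocks of $kB$ sites, discarding the remainder. In each odd-numbered block, mark a strongest cut inside the block, and form a group from $B$ sites of the block that lie on one side of the marked cut. This gives at least $n/(2kB)-1$ groups.

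Consider $m\ge2$ of these groups. At least $2m-3\ge m/2$ blocks lie strictly between the blocks of the first and the last group. By Step~2, their union contains a cut of strength at least $\max\{km/2,\varphi(g)\}$. If this cut lies inside an odd-numbered block, replace it by the marked cut of that block, which is at least as strong. The resulting cut divides no group and separates the first group from the last. By~\eqref{eq:P}, its strength is at least
\[
\frac1{d+1}\cdot\frac{km}2+\frac d{d+1}\,\varphi(g)\ge\frac{km}{2(d+1)}+\log B-\log(2^da)\ge5m+\log B.
\]
The groups are therefore scattered, and we may take $C_1=2^{d+1}k$.
\end{proof}

\section{A least favorable random field}\label{sec:field}

For two random vectors with finitely many values, let $\beta$ denote half of the $\ell^1$ distance between their joint law and the product of their laws. It dominates the corresponding $\alpha$-coefficient. The aim of this section is the following result.

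\begin{proposition}\label{prop:field}
Let $B\ge1$ and $0<u\le1/4$. There is a random set $\Xi\subseteq\Lot$ such that the variables $Y_x=\ind_{\{x\notin\Xi\}}$ have the following properties:
\begin{enumerate}[(i)]
\item $\E Y_x=u$ for every $x\in\Lot$;
\item $\beta\bigl((Y_x)_{x\in A},(Y_x)_{x\in A'}\bigr)\le\min\{|A|,|A'|\}\,e^{-\varphi(\dist(A,A'))}$ for disjoint nonempty $A,A'\subseteq\Lot$;
\item $\var\bigl(\sum_{x\in A}Y_x\bigr)\le2u|A|$ for every $A\subseteq\Lot$;
\item $\P(\Xi=\Lot)\ge\exp\bigl(-C_2(1+uB)\lambda_B(\Lot)\bigr)$, where $C_2=C_2(d,a)$.
\end{enumerate}
\end{proposition}

A first attempt would be to let $\Xi$ be a union of sets that are switched on independently. The mixing condition then limits the probability of switching on a set in terms of its diameter, and this is too restrictive. We divide each set $T$ into cells instead, and give all unions of these cells alternating positive and negative intensities. The combined effect is invisible unless every cell of $T$ is observed, so its range of dependence is the size of a cell. It then has to be shown that the negative intensities are compensated by the positive intensities of smaller sets.

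\subsection{A positivity lemma}

Let $I$ be a finite set. We multiply signed measures on the subsets of $I$ by the rule $[E][E']=[E\cup E']$, where $[E]$ is the unit mass at $E$. This gives a commutative algebra with unit $1=[\emptyset]$, on which the $\ell^1$ norm $\|\cdot\|$ is submultiplicative. The total mass and the mass at $\emptyset$ are multiplicative functionals. The product of two probability laws is the law of the union of two independent random sets. Since $[E]^2=[E]$,
\begin{equation}\label{eq:exp}
\exp\bigl(s([E]-1)\bigr)=e^{-s}+(1-e^{-s})[E],\qquad s\in\R.
\end{equation}

\begin{lemma}\label{lem:positive}
Let $p_i\in(0,1)$ and $\pi_i=\log\frac{2-p_i}{p_i}$ for $i\in I$, and write $\pi(E)=\sum_{i\in E}\pi_i$. Let $(E_k)_{k\in\KK}$ be a finite family of nonempty subsets of $I$, and let $\eta_k\ge0$ satisfy
\begin{equation}\label{eq:LLL}
\sum_{k:\ i\in E_k}\eta_ke^{\pi(E_k)}\le\frac12,\qquad i\in I.
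\end{equation}
Then
\[
Q=\prod_{i\in I}\bigl(1-p_i+p_i[\{i\}]\bigr)\prod_{k\in\KK}\bigl(1-\eta_k[E_k]\bigr)
\]
is a positive measure. A random set with law proportional to $Q$ contains any given $E\subseteq I$ with probability at least $e^{-\pi(E)}$.
\end{lemma}
\begin{proof}
Put $b_i=p_i/(1-p_i)$, so that $e^{\pi_i}=1+2/b_i$, and put $\rho_k=\eta_ke^{\pi(E_k)}\le1/2$. For $\KK'\subseteq\KK$, let $Q_{\KK'}$ be defined like $Q$, with the second product restricted to $\KK'$. We prove by induction on $|\KK'|$ that $Q_{\KK'}$ is positive and that
\begin{equation}\label{eq:insert}
Q_{\KK'}(S)\ge\frac{b_i}2\,Q_{\KK'}(S\setminus\{i\}),\qquad i\in S\subseteq I.
\end{equation}
Whenever these two statements hold for $\KK'$, we have
\begin{equation}\label{eq:absorb}
([E]\,Q_{\KK'})(S)=\ind_{\{E\subseteq S\}}\sum_{F\subseteq E}Q_{\KK'}(S\setminus F)\le\ind_{\{E\subseteq S\}}\,e^{\pi(E)}Q_{\KK'}(S),
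\end{equation}
and hence $Q_{\KK'\cup\{k\}}\ge(1-\rho_k)Q_{\KK'}$ for $k\notin\KK'$.

Assume that the statements hold for all proper subsets of $\KK'$. Fix $i\in S$, and let $\KK_0=\{k\in\KK':i\notin E_k\}$. Adding the elements of $\KK'\setminus\KK_0$ one at a time gives
\[
Q_{\KK'}(S)\ge\theta\,Q_{\KK_0}(S),\qquad\theta=\prod_{k\in\KK'\setminus\KK_0}(1-\rho_k)\ge\frac12,
\]
where we used~\eqref{eq:LLL}. The element $i$ occurs in only one factor of $Q_{\KK_0}$, so $Q_{\KK_0}(S)=b_iQ_{\KK_0}(S\setminus\{i\})$. The factors indexed by $\KK'\setminus\KK_0$ do not change the mass of a set that omits $i$. Therefore $Q_{\KK'}(S)\ge\theta b_iQ_{\KK'}(S\setminus\{i\})$. Since $Q_{\KK'}(\emptyset)=\prod_i(1-p_i)>0$, positivity follows by induction on $|S|$, and then so does~\eqref{eq:insert}.

For the last assertion, sum~\eqref{eq:absorb} over $S$ with $\KK'=\KK$, and note that $[E]Q$ and $Q$ have the same total mass.
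\end{proof}

\subsection{Patches and their prices}

For $j\ge1$, let $\ell_j$ be the smallest number in $\{\frac12,1,2,4,\dots\}$ with $\varphi(\ell_j)\ge2^{j+1}$. A \emph{$j$-cell} is a nonempty set of the form $\Lot\cap\ell_j(z+[0,1)^d)$, and $z\in\Z^d$ is its \emph{index}. A \emph{$j$-set} is a union of $j$-cells, and a $0$-set is any subset of $\Lot$. Every $j$-set is a $(j-1)$-set.

Two $j$-cells are \emph{adjacent} if their indices differ by at most $1$ in each coordinate. This defines the connected components of a $j$-set. Sites in equal or adjacent cells are less than $2\ell_j$ apart, and sites in nonadjacent cells are more than $\ell_j$ apart. By Lemma~\ref{lem:lambda}(ii), if $E_1,\dots,E_k\subseteq E$ are disjoint $j$-sets with no adjacency between different ones, then
\begin{equation}\label{eq:super}
\sum_i\lambda(E_i)\le\lambda(E)\qquad\text{provided that }\lambda(E)\le2^j.
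\end{equation}

Define
\begin{gather*}
P_j=4j^2,\qquad M_j=(2P_j)^d,\qquad t_j=2M_j+j+3,\\
h_1=1,\qquad h_{j+1}=h_j\Bigl(1+\frac{2d}{P_j}+2^{1-j}(t_jM_j+2)\Bigr).
\end{gather*}
The sequence $(h_j)$ increases to a finite limit $h_\infty$ that depends only on $d$. With $a_0$ from~\eqref{eq:summable}, put
\[
\Lambda=\max\{8a^2,\ 2\log a_0,\ 6uB\}.
\]

A \emph{patch of level $j\ge1$} is a connected $j$-set $T$ such that $2^{j-1}<\lambda(T)\le2^j$ and the indices of its cells differ by less than $P_j$ in each coordinate. We denote its level by $j(T)$ and the number of its cells by $m(T)\le M_j$. Its \emph{intensity} is
\begin{equation}\label{eq:intensity}
\eps_T=\exp\bigl(-\Lambda h_j\lambda(T)-t_j\,m(T)\bigr).
\end{equation}
At most $2^{M_j}$ patches of level $j$ contain a given site $x$. Consequently
\begin{equation}\label{eq:count}
\sum_{T\ni x,\ j(T)\ge1}2^{m(T)}e^{-t_{j(T)}}\le\sum_{j\ge1}4^{M_j}e^{-t_j}\le\sum_{j\ge1}e^{-j-3}<0.03.
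\end{equation}

A patch of level $j\ge1$ has at least two sites, because $\lambda(T)>1$. As it is connected, two of its sites are less than $2\ell_j$ apart, so $\ell_j>1/2$. The minimality of $\ell_j$ and~\eqref{eq:P} then give $\varphi(2\ell_j)\le a^2\varphi(\ell_j/2)<a^22^{j+1}$. Since $\Lambda2^{j-1}\ge\Lambda/2+a^22^{j+1}$, we obtain
\begin{equation}\label{eq:small}
\eps_T\le\exp\bigl(-t_j-\Lambda/2-\varphi(2\ell_j)\bigr),\qquad j=j(T)\ge1.
\end{equation}

The \emph{patches of level $0$} are the singletons, each regarded as having one cell. Let $s_x$ be the sum of $\eps_T$ over the patches $T\ni x$ with $j(T)\ge1$ and $m(T)=1$. By~\eqref{eq:count} and~\eqref{eq:small}, $s_x<0.03$. We define the intensity of $\{x\}$ by
\begin{equation}\label{eq:single}
e^{-\eps_{\{x\}}}=ue^{s_x}\le2u\le\tfrac12.
\end{equation}

For every patch $T$, put $p_T=1-e^{-\eps_T}$, and call $\pi_T=\log\frac{2-p_T}{p_T}$ its \emph{price}. We have $\log\frac{1+v}{1-v}\le3v$ for $0\le v\le\frac12$, and $p_T\ge\eps_T/2$ if $\eps_T\le1$. Therefore
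\begin{equation}\label{eq:price}
\pi_{\{x\}}\le6u\le\frac\Lambda B,\qquad\quad \pi_T\le\Lambda h_j\lambda(T)+t_j\,m(T)+2\quad\text{if }j=j(T)\ge1.
\end{equation}

\begin{lemma}[Partition into patches]\label{lem:partition}
\leavevmode
\begin{enumerate}[(i)]
\item For $j\ge0$, every $j$-set $E$ with $\lambda(E)\le2^j$ has a partition into patches of total price at most $\Lambda h_{j+1}\lambda(E)$.
\item Let $T$ be a patch of level $j\ge1$, and let $T'$ be the union of some, but not all, of its cells. Then $T'$ has a partition into patches of total price at most $\log(1/\eps_T)-t_j+2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We use induction on $j$. For $j=0$, take singletons and apply Lemma~\ref{lem:lambda}(i) and~\eqref{eq:price}.

Let $j\ge1$. For a coordinate $i$ and an even residue $s$ modulo $P_j$, let $E_{i,s}$ be the union of the cells of $E$ whose index satisfies $z_i\equiv s\pmod{P_j}$. For fixed $i$, there is no adjacency between these $P_j/2$ sets. By~\eqref{eq:super}, some residue $s_i$ satisfies
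\[
\lambda(E_{i,s_i})\le\frac2{P_j}\lambda(E)\le2^{j-1}.
\]
Apply the induction hypothesis to each of the $d$ sets $E_{i,s_i}\setminus\bigcup_{i'<i}E_{i',s_{i'}}$. Their total price is at most $\Lambda h_j(2d/P_j)\lambda(E)$.

Now consider the components $F$ of the remaining $j$-set. By~\eqref{eq:super}, $\sum_F\lambda(F)\le\lambda(E)$. A chain of adjacent cells cannot cross a removed residue class, so the indices within a component differ by less than $P_j$. If $\lambda(F)\le2^{j-1}$, the induction hypothesis gives a partition of $F$ of price at most $\Lambda h_j\lambda(F)$. Otherwise $F$ is itself a patch of level $j$, and~\eqref{eq:price} together with $\Lambda h_j\lambda(F)\ge2^{j-1}$ gives
\[
\pi_F\le\Lambda h_j\lambda(F)\bigl(1+2^{1-j}(t_jM_j+2)\bigr).
\]
The sum of all the prices is at most $\Lambda h_{j+1}\lambda(E)$.

(ii) By~\eqref{eq:super}, the components $F$ of the $j$-set $T'$ satisfy $\sum_F\lambda(F)\le\lambda(T)\le2^j$. Hence at most one of them has $\lambda(F)>2^{j-1}$. Such a component is a patch of level $j$ with at most $m(T)-1$ cells. Every other component has a partition of price at most $\Lambda h_j\lambda(F)$, by (i) at level $j-1$. By~\eqref{eq:price}, the total price is at most $\Lambda h_j\lambda(T)+t_j(m(T)-1)+2$, which is the stated bound.
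\end{proof}

\subsection{The random set}

\begin{proof}[Proof of Proposition~\ref{prop:field}]
For a patch $T$ with cells $U_1,\dots,U_m$ and for $J\subseteq\{1,\dots,m\}$, write $T_J=\bigcup_{k\in J}U_k$. In the algebra of signed measures on the subsets of $\Lot$, put
\[
\tau_T=\prod_{k=1}^m\bigl([U_k]-1\bigr)=\sum_{J\ne\emptyset}(-1)^{m-|J|}\bigl([T_J]-1\bigr),\qquad
\nu=\exp\Bigl(\sum_T\eps_T\tau_T\Bigr).
\]
The last sum is finite and runs over the patches of all levels. Each $\tau_T$ has total mass $0$, so $\nu$ has total mass $1$.

\emph{Step 1 (positivity).} By~\eqref{eq:exp}, $\nu$ is a product of factors of total mass $1$, one for each pair $(T,J)$ with $J\ne\emptyset$. They are of three kinds:
\begin{enumerate}[(a)]
\item $1-p_T+p_T[T]$, if $|J|=m(T)$;
\item $e^{\eps_T}\bigl(1-p_T[T_J]\bigr)$, if $m(T)-|J|$ is odd;
\item $1-p_T+p_T[T_J]$, if $m(T)-|J|$ is even and positive.
\end{enumerate}
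Kinds (b) and (c) occur only for $j(T)\ge1$, and the factors of kind (c) are probability laws.

We apply Lemma~\ref{lem:positive} with $I$ the set of all patches and $\KK$ the set of pairs of kind (b). For $k=(T,J)$, let $E_k\subseteq I$ be the partition of $T_J$ given by Lemma~\ref{lem:partition}(ii), and let $\eta_k=p_T\le\eps_T$. Then
\[
\eta_ke^{\pi(E_k)}\le e^{2-t_{j(T)}}.
\]
Fix a patch $i\in I$ and one of its sites $x$. If $i\in E_{(T,J)}$, then $x\in T$. By~\eqref{eq:count}, the sum in~\eqref{eq:LLL} is at most $0.03\,e^2<1/2$. Hence the measure $Q$ of Lemma~\ref{lem:positive} is positive.

The map that sends a set of patches to its union induces a homomorphism of algebras, which takes $[E_{(T,J)}]$ to $[T_J]$. The product of the factors of kinds (a) and (b) is a positive multiple of the image of $Q$, and is therefore a probability law. Thus $\nu$ is a probability law. Let $\Xi$ have law $\nu$.

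\emph{Step 2 (the whole lot).} By Lemma~\ref{lem:partition}(i) with $j$ large, $\Lot$ has a partition into patches of total price at most $\Lambda h_\infty\lambda(\Lot)$. The factors of kind (c) can only enlarge the random set. The last assertion of Lemma~\ref{lem:positive} therefore gives
\[
\P(\Xi=\Lot)\ge e^{-\Lambda h_\infty\lambda(\Lot)},
\]
which is (iv).

\emph{Step 3 (marginals).} For $F\subseteq\Lot$, the map $E\mapsto E\cap F$ induces a homomorphism $\zeta\mapsto\zeta|_F$ of algebras, and $\nu|_F$ is the law of $\Xi\cap F$. By the product formula for $\tau_T$,
\begin{equation}\label{eq:invisible}
\tau_T|_F=0\qquad\text{if some cell of $T$ is disjoint from $F$.}
\end{equation}
For $F=\{x\}$, only the one-cell patches containing $x$ survive. Hence $\P(x\notin\Xi)=\exp(-\eps_{\{x\}}-s_x)=u$ by~\eqref{eq:single}. This is (i).

\emph{Step 4 (mixing).} Let $A,A'$ be disjoint and nonempty, with $|A|\le|A'|$ and $D=\dist(A,A')$. Then
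\begin{equation}\label{eq:factor}
\nu|_{A\cup A'}=\nu|_A\cdot\nu|_{A'}\cdot\exp(\omega),\qquad
\omega=\sum_T\eps_T\bigl(\tau_T|_{A\cup A'}-\tau_T|_A-\tau_T|_{A'}\bigr).
\end{equation}
By~\eqref{eq:invisible}, the term of $T$ vanishes if one of its cells misses $A\cup A'$. It also vanishes if $T$ misses $A'$, because then $\tau_T|_{A\cup A'}=\tau_T|_A$ and $\tau_T|_{A'}=0$. The same holds if $T$ misses $A$.

Each remaining patch has some level $j\ge1$ and meets both sets, and each of its cells meets $A$ or $A'$. Since the patch is connected, some cell meeting $A$ is equal or adjacent to a cell meeting $A'$. Thus $D<2\ell_j$. Using $\|\tau_T|_F\|\le2^{m(T)}$, \eqref{eq:small} and~\eqref{eq:count}, we obtain
\begin{equation}\label{eq:omega}
\|\omega\|\le0.09\,|A|\,e^{-\Lambda/2-\varphi(D)}.
\end{equation}
Assertion (ii) is trivial if $|A|e^{-\varphi(D)}>1$. Otherwise $\|\omega\|\le1$, and~\eqref{eq:factor} gives
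\[
\bigl\|\nu|_{A\cup A'}-\nu|_A\cdot\nu|_{A'}\bigr\|\le e^{\|\omega\|}-1\le2\|\omega\|\le|A|e^{-\varphi(D)}.
\]
As $A$ and $A'$ are disjoint, $\nu|_A\cdot\nu|_{A'}$ is the product of the two marginal laws. This proves (ii).

\emph{Step 5 (variance).} Take $A=\{x\}$ and $A'=\{y\}$ in~\eqref{eq:factor}, and evaluate the mass at $\emptyset$. This gives $\E Y_xY_y=u^2e^{\omega(\emptyset)}$. By~\eqref{eq:omega},
\[
|\cov(Y_x,Y_y)|\le u^2e^{-\Lambda/2-\varphi(|x-y|)}.
\]
By~\eqref{eq:summable} and the choice of $\Lambda$, the sum over $y\ne x$ is at most $u^2$. Together with $\var Y_x\le u$, this proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Only the lower bound remains. Put
\[
u=(2^{r+1}\delta^r/\sigma^r)^{1/(r-1)}.
\]
Since $\delta\le\sigma/8$ and $1<r\le2$, we have $u\le1/4$. By~\eqref{eq:B}, $uB\le2\cdot2^{(r+3)/(r-1)}$. Take $Y$ from Proposition~\ref{prop:field} and set $X_x=\sigma(2u)^{-1/r}Y_x$. These variables are identically distributed with mean $2\delta$, and they satisfy~\eqref{eq:M}.

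For $A\subseteq\Lot$, the sum $U=\sum_{x\in A}(Y_x-u)$ satisfies $\E|U|\le2u|A|$ and $\E U^2\le2u|A|$. By H\"older's inequality,
\[
\E|U|^r\le(\E|U|)^{2-r}(\E U^2)^{r-1}\le2u|A|.
\]
Hence~\eqref{eq:V} holds, and $X\in\mathfrak F$. The zero field also belongs to $\mathfrak F$.

Consider the output $\hat\mu$ of any estimator when all the measurements are zero. One of the events $\{|\hat\mu|\ge\delta\}$ and $\{|\hat\mu-2\delta|\ge\delta\}$ has probability at least $1/2$. In the first case, the estimator fails for the zero field with probability at least $1/2$. In the second, it fails for $X$ with probability at least $\frac12\P(\Xi=\Lot)$. Therefore
\[
p^*(\Lot,\delta)\ge\tfrac12\exp\bigl(-C_2(1+uB)\lambda_B(\Lot)\bigr),
\]
and Proposition~\ref{prop:groups} finishes the proof.
\end{proof}

\begin{remark}[Other classes of fields]
By Proposition~\ref{prop:field}(ii), Theorem~\ref{thm:main} is unchanged if~\eqref{eq:M} is imposed on the $\beta$-coefficients. Absolute regularity thus does not improve the order of the exponent in any lot.

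At a fixed tolerance $\delta\le1/8$, the same characterization holds for the class of all identically distributed $[0,1]$-valued fields satisfying~\eqref{eq:M}. Indeed, the covariance inequality and~\eqref{eq:summable} give~\eqref{eq:V} with $r=2$ and $\sigma^2=1+8a_0$. The lower bound follows from Proposition~\ref{prop:field} with $u=1/4$, with a constant that now also depends on $\delta$.
\end{remark}

\begin{remark}[Scope]
The constant $C$ produced by the proof is very large, so the theorem identifies only the order of the exponent. The factor $N$ in~\eqref{eq:M} is used in~\eqref{eq:omega}. The class defined by $\alpha^X_N(D)\le e^{-\varphi(D)}$ for all $N$ lies between our classes for the profiles $\varphi+\log|\Lot|$ and $\varphi$, which satisfy~\eqref{eq:P} with the same $a$. Theorem~\ref{thm:main} bounds its exponent by the two corresponding values of $\kappa_B$, but we do not claim that these are always comparable.
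\end{remark}

\section{Sampling of bulk materials: the effect of shape}\label{sec:bulk}

In this section $d=3$ and $\varphi(D)=D$, so that~\eqref{eq:P} holds with $a=5$. We consider a stockpile of length $L$, width $W$ and height $V$:
\[
\Lot=\{1,\dots,L\}\times\{1,\dots,W\}\times\{1,\dots,V\},\qquad L\ge W\ge V\ge1.
\]

\begin{proposition}\label{prop:box}
Let $\Theta=\log_2(2L/W)$ and $M=\min\{|\Lot|/B,\ L/\Theta\}$. Then $cM-1\le\kappa_B(\Lot)\le3M$ for an absolute constant $c>0$.
\end{proposition}
\begin{proof}
\emph{Upper bound.} Let $K=\kappa_B(\Lot)$. Clearly $K\le|\Lot|/B$, and~\eqref{eq:scattered} gives $K\le L$. Choose one site in each of $K$ scattered groups. We claim that the first coordinates of any $m$ of these sites span an interval of length at least $m\log_2(m/W)$.

This is trivial for $m\le W$. For $m>W$, the sites split into two parts at distance at least $m$, and only the first coordinate can account for such a distance. Hence the ordered first coordinates have a gap of length at least $m$. If $m'$ and $m''$ sites lie on the two sides of this gap, induction and convexity give a length of at least
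\[
m'\log_2\frac{m'}W+m''\log_2\frac{m''}W+m\ge m\log_2\frac mW.
\]
Thus $K\log_2(K/W)\le L$. If $K>\sqrt{LW}$, then $K\log_2(L/W)\le2L$, and so $K\Theta\le3L$. If $K\le\sqrt{LW}$, the same bound follows from $\log_2(2x)\le3\sqrt x$ for $x\ge1$.

\emph{Lower bound.} Let $B'=\lceil100|\Lot|/M\rceil\ge B$. Shrinking the groups shows that $\kappa_B\ge\kappa_{B'}$. By Proposition~\ref{prop:groups}, it suffices to find a $B'$-sparse set with at least $|\Lot|/2$ sites.

For each power of two $\ell$ with $1\le\ell\le L$, a set of diameter less than $2\ell$ has at most $n_\ell=2\ell\min\{2\ell,W\}V$ sites. If $n_\ell>2B'$, choose a uniformly random run of $\lceil n_\ell/B'\rceil$ consecutive residues modulo $\ell$, and delete every site that has a coordinate in this run. We have
\[
\sum_\ell\frac{6n_\ell}{B'\ell}=\frac{12V}{B'}\sum_\ell\min\{2\ell,W\}\le\frac{48VW\Theta}{B'}\le\frac12 .
\]
This shows both that the runs are shorter than $\ell$ and that a given site is deleted with probability at most $1/2$. For some choice of the runs, at least half of the sites therefore survive.

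Let $T$ be a set of more than $2B'$ surviving sites, with diameter in $[\ell,2\ell)$. Then $n_\ell\ge|T|>2B'$. In a coordinate that realizes the diameter, a whole deleted run lies between the extreme values of $T$. It splits $T$ at a distance of at least $n_\ell/B'\ge|T|/B'$. The surviving set is thus $B'$-sparse.
\end{proof}

Theorem~\ref{thm:main} now gives the following.

\begin{corollary}\label{cor:box}
For $0<\delta\le\sigma/8$, up to factors depending only on $r$,
\[
1+\log\frac1{p^*(\Lot,\delta)}\ \asymp\ 1+\min\Bigl\{LWV\Bigl(\frac\delta\sigma\Bigr)^{r/(r-1)},\ \frac L{\log(2L/W)}\Bigr\}.
\]
\end{corollary}

The first term of the minimum is the exponent for independent data. Spatial dependence thus costs only a constant factor until the exponent reaches a ceiling. The ceiling is proportional to the length of the pile divided by the logarithm of its aspect ratio, and it does not depend on the height.

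\begin{remark}[Uniform separation]
Consider a cube of side $L$ and a fixed tolerance. At most $(1+L/D)^3$ groups can be pairwise $D$ apart. Under~\eqref{eq:M}, the exponent certified by \cite[Corollary~6.2(i)]{LT} is therefore $O(\min\{(1+L/D)^3,D\})=O(L^{3/4})$. A scattered design certifies an exponent of order $L$, and by Corollary~\ref{cor:box} no procedure does better.
\end{remark}

\begin{remark}[Volume growth does not determine the exponent]
Let $L=4^k$, fix the tolerance, and compare a line of $L$ sites with the four-corner Cantor set
\[
\Lot'=\Bigl\{\sum_{i=0}^{k-1}4^iv_i:\ v_i\in\{0,3\}^2\times\{0\}\Bigr\}.
\]
In both lots, a ball of radius $R\in[1,L]$ around a site contains of order $R$ sites. For the line, Corollary~\ref{cor:box} gives the exponent $L/\log L$, which is the speed in the upper bound of~\cite{MPR}.

For $T\subseteq\Lot'$ with $|T|\ge2$, let $i$ be the highest position at which the digits of its sites differ. Then $|T|\le4^{i+1}$, and $T$ splits according to this digit at a distance greater than $2\cdot4^i\ge|T|/2$. Hence all of $\Lot'$ is $B$-sparse for $B\ge2$. By Proposition~\ref{prop:groups} and Theorem~\ref{thm:main}, its exponent is of order $L$.
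\end{remark}

\section*{Declaration of AI use}

This paper was written by Claude (Anthropic). Its proofs have not been checked in a proof assistant.

\end{document}
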